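# How many integrations do the exact correlation functions of complex noise-plus-structure matrices need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grela and Guhr reduced the spectral density of $M=S+LXR$, with $X$ an $N\times N$ complex Ginibre matrix, to a two-fold integral. We determine how far such a reduction can go for the $k$-point function, with $k$ fixed and $N$ large but finite. For arbitrary $S,L,R$ we give a formula with $k^2+(k-1)^2$ integrations. For $L=R=1$ and almost every $S$, this number is minimal within a class of integrands of degree $O(N)$ that contains their integrand. The obstruction is the least order of a linear differential equation in the inverse noise variance. For $L=R=1$ it grows as $N^{k^2+(k-1)^2}$ for almost every source, and as $N^{k^2}$ for almost every normal source. Hence no determinantal formula of Brézin–Hikami type holds for all $k$ and $N$, even for normal sources.

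## I. Exact formulas for matrices with a source

Much of the strength of Random Matrix Theory comes from formulas in which the number of integrations does not grow with the matrix size. The Hermitian external source model is the standard example. All its correlation functions are determinants of one kernel, and this kernel is a double integral [1]. Two integrations thus give every order of correlation.

We consider the non-Hermitian model
$$M=S+LXR, \tag{1}$$
in which a fixed source $S$ is observed through Gaussian noise $X$ with covariance factors $L,R$. Without structure, the correlation functions are again determinants [2]. With arbitrary structure, Grela and Guhr [3] found a two-fold integral that generates the spectral density. They also pointed out differences between normal and non-normal sources. One might hope that their result is the first member of a hierarchy as simple as the Hermitian one.

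We show that it is not. Counting integrations only makes sense if the integrands are restricted, so we work with an intrinsic quantity: the order of the differential equation that a correlation function satisfies as the noise level varies. Few integrations force a low order. We construct sources for which the order is as high as possible, up to a constant factor, and deduce that this behaviour is typical.

In Sec. II we state the results and derive the integral formula. In Sec. III we treat normal and non-normal sources and draw the consequences for exact formulas. We conclude in Sec. IV. Three technical steps are given in the appendices.

## II. Correlation functions of $M$

Let $X$ have density proportional to $\exp(-n\operatorname{Tr}X^\dagger X)$, let $L,R$ be positive diagonal matrices, and let $S$ be arbitrary. In terms of the eigenvalues $m_i$ of $M$, the $k$-point function is
$$\rho_k=\Big\langle\sum_{i_1,\dots,i_k\ \text{distinct}}\ \prod_{a=1}^k\delta^{(2)}(z_a-m_{i_a})\Big\rangle .$$
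We fix $k$ and distinct points $z_1,\dots,z_k$, and regard $\rho_k$ as a function of $n>0$. Matrix norms are Frobenius norms.

For $k=1$, exact results are due to Hikami and Pnini [4], Grela and Guhr [3] and Fyodorov [5]. For higher $k$ and $L=R=1$, Liu and Zhang [6] obtained integrals whose dimension grows with the rank of $S$, and Maltsev and Osman [7] obtained integrals over spheres of dimension about $2N$. For $k=2$, Afanasiev, Shcherbina and Shcherbina [8] gave a supersymmetric generating function with 24 commuting variables. We know of no earlier lower bound.

We call a function $F$ on a bounded open interval $I$ a **$d$-fold integral of degree $D$ and rank $r$** if
$$F(n)=\int_{\{x:\,(n,x)\in\Omega\}}\Phi_1(n,x)\,dx,\qquad q\,\partial_y\Phi=A_y\Phi\quad(y=n,x_1,\dots,x_d), \tag{2}$$
with the following data.

- The real function $q$ and the entries of the $r\times r$ matrices $A_y$ are polynomials in $(n,x)$, of degree at most $D$ in $x$.
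- $\Omega$ is a union of connected components of $\{q\ne0\}\subset I\times\mathbb R^d$.
- $\Phi:\Omega\to\mathbb C^r$ is smooth, and its first component $\Phi_1$ is integrable on $\Omega$.

These data may depend on $S,L,R$ and the $z_a$ in any way. The class contains products of rational functions with exponentials, powers, logarithms and Bessel functions of rational arguments. The two-fold integral of [3] has degree $O(N)$ and rank four.

The **order** $\operatorname{ord}F$ is the least $\nu$ for which $F$ satisfies an equation
$$\sum_{j=0}^{\nu}c_j(n)\,\partial_n^jF=0 \tag{3}$$
with polynomials $c_j$, not all zero.

**Theorem.** *Put $d_k=k^2+(k-1)^2$. There are positive constants $c,C,N_0$, depending only on $k$ and the $z_a$, such that the following holds for $N\ge N_0$.*

*(a) For all $S,L,R$, the function $\rho_k$ is a $d_k$-fold integral of rank one and degree at most $CN$, and $\operatorname{ord}\rho_k\le CN^{d_k}$.*

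*(b) Let $L=R=1$ and let $S$ be normal. Then $\operatorname{ord}\rho_k\le CN^{k^2}$. For almost every list of eigenvalues of $S$, also $\operatorname{ord}\rho_k\ge cN^{k^2}$.*

*(c) Let $L=R=1$. For almost every $S\in\mathbb C^{N\times N}$,*
$$\operatorname{ord}\rho_k\ge\lfloor N/(2kd_k)\rfloor^{d_k}.$$

### A. Integral formula

Conjugating by $R$ and renaming $RSR^{-1}$ as $S$, we may take $M=S+\Lambda^{-1}X$ with $\Lambda=(RL)^{-1}$. Let $T$ range over the upper triangular $k\times k$ matrices with diagonal $Z=\operatorname{diag}(z_1,\dots,z_k)$, and let $V$ range over $\mathbb C^{N\times k}$. The partial Schur formula [7, Cor. 4.2], written with orthonormal frames, is
$$\rho_k=\frac{|\Delta(z)|^2}{\pi^k}\int dV\,dT\,\delta(V^\dagger V-1)\Big\langle\delta(MV-VT)\prod_a\big|\det V_\perp^\dagger(z_a-M)V_\perp\big|^2\Big\rangle .$$
Here $\Delta$ is the Vandermonde determinant and $(V,V_\perp)$ is unitary. Since $MV$ and $MV_\perp$ are independent,
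$$\rho_k=\frac{|\Delta|^2\det\Lambda^{2k}}{\pi^k}\Big(\frac n\pi\Big)^{Nk}\int dV\,dT\,\delta(V^\dagger V-1)\,e^{-n\|\Lambda(SV-VT)\|^2}\mathcal A_n(V), \tag{4}$$
where
$$\mathcal A_n(V)=\Big\langle\prod_a\Big|\det\begin{pmatrix}z_a-M&V\\V^\dagger&0\end{pmatrix}\Big|^2\Big\rangle .$$
This Gaussian moment is a polynomial of bidegree $(2k^2,2k^2)$ in $(V,\bar V)$, whatever the value of $N$. It is also a polynomial in $1/n$, whose constant term $\mathcal A_\infty$ is obtained by setting $M=S$.

For a $k\times k$ matrix $H$, define an operator $\mathcal H=\mathcal H_S(T,H)$ on $\mathbb C^{N\times k}$ by
$$\langle V,\mathcal HV\rangle=\|\Lambda(SV-VT)\|^2-\operatorname{Tr}HV^\dagger V. \tag{5}$$
As in [7, Lemma 3.4], we write the remaining delta function as a Fourier integral over $H=-1+iK$, with $K$ Hermitian. The integral over $V$ is then Gaussian, and
$$\boxed{\ \rho_k=\frac{n^{k^2}|\Delta(z)|^2\det\Lambda^{2k}}{2^k\pi^{k^2+k}}\int dT\,dK\;e^{-n\operatorname{Tr}H}\,\frac{\mathcal W(T,H)}{\det\mathcal H}\ } \tag{6}$$
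Here $dK=\prod_adK_{aa}\prod_{a<b}d^2K_{ab}$, and $\mathcal W$ is the finite Wick sum of $\mathcal A_n$ with covariance $(n\mathcal H)^{-1}$. It has degree $2k^2$ in the entries of $\mathcal H^{-1}$.

To justify the Fourier inversion we check absolute convergence. Write $\mathcal H=P+iP'$ with $P,P'$ Hermitian. Then $P\ge1$, so $\mathcal H^{-1}$ and $\mathcal W$ are bounded, and $|\det\mathcal H|\ge\det P$. Moreover $|\det(P+iP')|$ increases with $P$, because $(P+iP')^{-1}$ has positive Hermitian part. Hence also $|\det\mathcal H|\ge\det(1+K^2)^{N/2}$.

For large $T$, the operator $P$ is at least a constant times $\|T\|^2$ on the $N$-dimensional space $\{vu^\dagger\}$, where $u$ is a top left singular vector of $T$. Altogether
$$|\det\mathcal H|\ge\text{const}\,(1+\|T\|+\|K\|)^N,$$
and (6) converges absolutely for $N\ge2k^2$.

The integrand is invariant under simultaneous conjugation of $T,H$ by diagonal unitary matrices. We can therefore set $T_{a,a+1}=t_a>0$ and replace $d^2T_{a,a+1}$ by $2\pi t_a\,dt_a$. The number of real variables left is
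$$k(k-1)-(k-1)+k^2=d_k .$$
The integrand has the form $e^{-n\operatorname{Tr}H}P_1/P_2$, with polynomials $P_1,P_2$ of degree $O(N)$ in these variables. It satisfies (2) with $r=1$ and $q=t_1\cdots t_{k-1}|P_1P_2|^2$.

### B. Differential equations

The next lemma is a version of Lipshitz's counting argument [9] that allows boundaries and slow decay. It is proved in App. A.

**Lemma 1.** *Let $\Psi$ be smooth and integrable on an open set $\Omega\subset I\times\mathbb R^d$. Let $\omega\ge0$ be smooth on $I\times\mathbb R^d$, with bounded derivatives of each order and $\omega=O((1+|x|^2)^{-1})$. Let $\omega$ be positive on $\Omega$ and zero on its boundary.*

*Suppose that, for an integer $\nu$ and $m\to\infty$, the $(n,x)$-derivatives of $\omega^\lambda\Psi$ up to order $m$ span a space of dimension at most $(\nu+o(1))m^d/d!$ over $\mathbb C(n,\lambda)$. Then $\operatorname{ord}\int\Psi\,dx\le\nu$. In particular, every integral (2) satisfies*
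$$\operatorname{ord}F\le r(D+2)^d. \tag{7}$$

Formula (6) and the bound (7) prove part (a). To pass between special and typical sources we use a second observation.

**Lemma 2.** *Let $F(n;s)$ be real-analytic on $(0,\infty)\times\mathbb R^l$. If $\operatorname{ord}F(\cdot\,;s)\le\nu$ on a set of positive measure, then there is an $e$ such that (3) has a nontrivial solution with $\deg c_j\le e$ for every $s$. For fixed $\nu$ and $e$, the existence of such an equation is preserved under locally uniform limits.*

*Proof.* Such an equation exists exactly when the Gram determinant of the functions $n^i\partial_n^jF$, with $i\le e$ and $j\le\nu$, vanishes in $L^2[1,2]$. This determinant is analytic in $s$. For some $e$ it vanishes on a set of positive measure, and hence identically. For the last claim, normalize the coefficient vectors and pass to a convergent subsequence. ∎

## III. Particular cases

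From now on $L=R=1$. The integral over $T$ in (4) is then Gaussian. Up to a constant and a power of $n$, which do not affect the order, $\rho_k$ equals
$$F(n)=\int_{V^\dagger V=1}e^{-n\varphi(V)}\mathcal A_n(V)\,dV. \tag{8}$$
In terms of the columns $v_a$ of $V$,
$$\varphi(V)=\min_T\|SV-VT\|^2=\sum_a\|(S-z_a)v_a\|^2-\sum_{a<b}|v_a^\dagger Sv_b|^2. \tag{9}$$

### A. Normal $S$ and $L=R=1$

By unitary invariance we take $S=\operatorname{diag}(s_1,\dots,s_N)$.

**Upper bound.** We use (6) with all $d=2k^2-k$ variables $x=(T,K)$. The operator $\mathcal H$ splits into $N$ blocks of size $k$, whose determinants are the values at $s=s_j$ of
$$\det\big[(s-T)(s-T)^\dagger-H\big]=\prod_a|s-z_a|^2+\sum_{i,l=0}^{k-1}\gamma_{il}(x)\,s^i\bar s^{\,l}.$$
The $k^2$ polynomials $\gamma_{il}$ depend neither on $N$ nor on $S$. Thus $\det\mathcal H$ is a polynomial of degree $N$ in $\gamma$ alone.

Take $\omega=(1+|x|^2)^{-1}$, and let $\Psi$ be the integrand. For large $m$, the derivatives of $\omega^\lambda\Psi$ up to order $m$ have the form
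$$\omega^{\lambda+m}e^{-n\operatorname{Tr}H}(\det\mathcal H)^{-2k^2-1-m}\,P(x,\gamma(x)),\qquad\deg_xP\le C'm,\quad\deg_\gamma P\le2Nm,$$
with $C'$ depending only on $k$.

The dimension of this space is at most the bigraded Hilbert function of the closure of the graph of $\gamma$ in $\mathbb P^d\times\mathbb P^{k^2}$. For a $d$-dimensional variety and large bidegrees, that function is a polynomial of total degree $d$ [10]. Its degree in the second argument is at most $k^2$, since there are only $k^2$ variables $\gamma_{il}$. The dimension is therefore $O(N^{k^2}m^d)$, and Lemma 1 gives the upper bound in (b).

**Sources on circles.** Suppose that $\operatorname{ord}F\le\nu$ for a set of eigenvalue lists of positive measure. By Lemma 2 this holds for every list, with a common bound $e$ on the degrees. We show that $\nu\ge cN^{k^2}$.

Split the indices into groups $J_1,\dots,J_k$ of size at least $\lfloor N/k\rfloor$. For $j\in J_a$, put $s_j$ on the circle $|s-z_a|=h$, with $h$ small. With $\ell_a(s)=|s-z_a|^2-h^2$, Eq. (9) becomes
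$$\varphi=kh^2+\sum_a\sum_{j\notin J_a}\ell_a(s_j)|V_{ja}|^2-\sum_{a<b}|v_a^\dagger Sv_b|^2. \tag{10}$$
Both sums vanish to second order on the product of spheres
$$\mathcal M=\{V:\ v_a\text{ is supported in }J_a\text{ for each }a\}.$$
On $\mathcal M$ put $p_j=|V_{ja}|^2$ for $j\in J_a$. The invariant measure makes $p$ uniform on the polytope
$$\Pi=\Big\{p\ge0:\ \sum_{j\in J_a}p_j=1\text{ for each }a\Big\}.$$

We compute the transverse Hessian, taking $V_{ja}=\sqrt{p_j}$ without loss of generality. It has one block for each pair $a<b$. Put $\eta_j=\delta V_{jb}$ on $J_a$ and $\eta_j=\overline{\delta V_{ja}}$ on $J_b$. With $\ell=\ell_a+\ell_b$ and sums over $J_a\cup J_b$, the block is
$$\sum\ell(s_j)|\eta_j|^2-\Big|\sum\sqrt{p_j}\,s_j\eta_j\Big|^2\qquad\text{on}\quad\sum\sqrt{p_j}\,\eta_j=0 .$$
This form is unchanged by a rigid motion $s\mapsto\zeta$ of the plane. Choose the one sending $z_a,z_b$ to $-\delta,\delta$ with $\delta>0$, and put $\kappa=\sqrt{\delta^2-h^2}$. The determinant of the block is
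$$\tfrac12\prod_j\ell(s_j)\,\big[m_0(1-m_2)+|m_1|^2\big],\qquad(m_0,m_1,m_2)=\sum_j\frac{p_j}{\ell(s_j)}\,(1,\zeta_j,|\zeta_j|^2).$$

Since $\ell=2(|\zeta|^2+\kappa^2)$, we have $1-m_2=\kappa^2m_0$. Since $4\delta\operatorname{Re}\zeta/\ell$ equals $-1$ on circle $a$ and $+1$ on circle $b$, we have $\operatorname{Re}m_1=0$. The bracket is therefore $|Y_{ab}(p)|^2$, where $Y_{ab}$ is the linear form
$$Y_{ab}(p)=\sum_jp_jf_{ab}(s_j),\qquad f_{ab}=\begin{cases}(\zeta+\kappa)/\ell&\text{on circles }a\text{ and }b,\\0&\text{on the other circles.}\end{cases} \tag{11}$$

For $h=0$, the function $\varphi\ge0$ vanishes exactly on $\mathcal M$, and $Y_{ab}=1/(2\delta)\neq0$. By (10) and compactness, for small $h$ the set $\mathcal M$ is still the set of global minima and is transversally nondegenerate. This holds uniformly in the positions on the circles. We fix such an $h>0$.

On $\mathcal M$, the amplitude $\mathcal A_\infty$ is a nonzero constant times
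$$A(p)=\prod_{a,b=1}^k\Big|\sum_{j\in J_a}\frac{p_j}{z_b-s_j}\Big|^2 .$$

**A limit function.** Let $\xi\in\mathbb R^N$ have zero sum on each $J_a$. Move the sources radially so that $|s_j-z_a|^2=h^2+\varepsilon\xi_j$, and set $n=t/\varepsilon$. Multiply $F$ by $e^{nkh^2}$, a suitable power of $n$ and a constant. By Laplace's method, the result converges as $\varepsilon\to0$, locally uniformly in $t>0$, to $f(t\xi)$, where
$$f(\xi)=\int_\Pi e^{-\xi\cdot p}\,\frac{A(p)}{Q(p)}\,dp,\qquad Q=\prod_{a<b}|Y_{ab}|^2 .$$
These factors raise the degrees in (3) by at most $\nu$. By Lemma 2, the functions $t^i\partial_t^jf(t\xi)$, with $i\le e+\nu$ and $j\le\nu$, are linearly dependent for each $\xi$.

Their Taylor coefficients in $t$ are polynomials in $\xi$, so the dependence can be chosen polynomial in $\xi$. Fixing a generic $t$ and rescaling $\xi$, we obtain a nonzero polynomial $P(\xi,w)$ with $\deg_wP\le\nu$ and
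$$\int_\Pi P(\xi,\xi\cdot p)\,e^{-\xi\cdot p}\,\frac{A(p)}{Q(p)}\,dp=0\qquad\text{for all }\xi. \tag{12}$$
Let $P_0$ be the homogeneous part of $P$ of highest total degree. We now find many roots of $P_0$.

**Vertices.** Call a set $J$ of $k^2$ indices *regular* if
$$x=(p_j)_{j\notin J},\qquad y=(\operatorname{Re}Y_{ab},\operatorname{Im}Y_{ab})_{a<b}$$
are affine coordinates on the affine hull of $\Pi$. Such a set meets every $J_a$. The *vertex* $p^J$ is the point $x=y=0$, which need not lie in $\Pi$. In App. B we prove the following.

**Lemma 3.** *For small $h$, large $N$ and generic positions on the circles, there are at least $cN^{k^2}$ distinct vertices, with $c>0$ depending only on $k$. Moreover $A$ does not vanish identically on $\{y=0\}$.*

We claim that every vertex satisfies
$$P_0(\xi,\xi\cdot p^J)=0\qquad\text{for all }\xi. \tag{13}$$
Write $\xi\cdot p=\xi\cdot p^J+\alpha\cdot x+\beta\cdot y$, so that $\xi\mapsto(\alpha,\beta)$ is a linear bijection. Expand $P(\xi,\xi\cdot p)=\sum\alpha^i\beta^lP_{il}(x,y)$ with multi-indices $i,l$. By injectivity of the Laplace transform, (12) says that the distribution $\sum\partial_x^i\partial_y^l(P_{il}A\mathbf 1_\Pi/Q)$ is zero.

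Near an interior point of the face $x=0$ of $\Pi$, this distribution equals
$$u=\sum_{i,l}\partial_x^i\partial_y^l\Big(P_{il}(x,y)\,\frac{A(x,y)}{Q(y)}\prod_j\theta(x_j)\Big),$$
with $\theta$ the step function. Expand $u$ in products of the distributions $x_j^a\theta(x_j)$ and $\delta^{(a)}(x_j)$. These products are linearly independent near $x=0$, and their coefficients are rational in $y$. The coefficients vanish on an open set, hence identically.

We may therefore multiply the identity $u=0$ by $e^{-\alpha\cdot x-\beta\cdot y}$ with all $\alpha_j>0$, integrate over $x$, and take the iterated residue at $Y_{ab}=\bar Y_{ab}=0$. Here $Y_{ab}$ and $\bar Y_{ab}$ are treated as independent complex variables. Both operations allow integration by parts, and the poles of $1/Q$ are simple. This gives
$$\int_{x\ge0}e^{-\alpha\cdot x}\,P(\xi,\xi\cdot p^J+\alpha\cdot x)\,A(x,0)\,dx=0 .$$

Replace $(\xi,x)$ by $(\tau\xi,x/\tau)$ and let $\tau\to\infty$. The leading term is $P_0(\xi,\xi\cdot p^J)$ times the Laplace transform of the lowest homogeneous part of $A(x,0)$. That part is nonnegative and nonzero. This proves (13) on an open set of $\xi$, and hence everywhere.

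For generic $\xi$, distinct vertices give distinct roots of the nonzero polynomial $P_0(\xi,\cdot)$. Thus $\nu\ge cN^{k^2}$, which completes part (b).

### B. Non-normal $S$ and $L=R=1$

Here the order is controlled by the real critical values of $\varphi$. Relating the size of a differential system to a number of critical points is a familiar idea for Feynman integrals [11]. Our critical points are those of a distance function, as in [12].

The critical points of $\varphi$ are those of the Lagrangian
$$\mathcal L(V,T,H)=\langle V,\mathcal H_S(T,H)V\rangle+\operatorname{Tr}H,$$
where $H$ is now Hermitian. Put
$$E=SV-VT,\qquad G=V^\dagger V,\qquad W=V^\dagger E,\qquad B=E^\dagger E.$$
Stationarity in $H$ and $T$ means that $G=1$ and $W$ is lower triangular. Stationarity in $V$ means $\mathcal HV=0$, that is,
$$S^\dagger E-ET^\dagger=VH. \tag{14}$$
Multiplying (14) by $V^\dagger$ gives
$$B+[T^\dagger,W]=GH. \tag{15}$$

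**Critical values bound the order.** At a critical point, $[T^\dagger,W]=H-B$ is both Hermitian and strictly lower triangular, so $H=B$. The matrix $M_*=S-EV^\dagger$ then satisfies $M_*V=VT$ and $M_*^\dagger E=ET^\dagger$. Diagonalizing $T$, we find
$$S=M_*+\sum_al_ar_a^\dagger,\qquad M_*r_a=z_ar_a,\quad r_a\neq0,\qquad l_a^\dagger M_*=z_al_a^\dagger .$$

Suppose that exactly $i$ of the $l_a$ are nonzero. The lines $\mathbb Cr_a$, the vectors $l_a$ (orthogonal to $r_b$ for $b\ne a$) and the matrix $M_*$ depend on
$$k(N-1)+i(N-k+1)+(N-k)(N-i)=N^2-k+i$$
complex parameters. Thus $i<k$ occurs only for a null set of $S$. For $i=k$ the parameter manifold is connected, and some $z_a$ is a multiple eigenvalue only on a proper analytic subset. Hence, for almost every $S$, all $z_a$ are simple eigenvalues of $M_*$ at every critical point. Since $V_\perp^\dagger SV_\perp=V_\perp^\dagger M_*V_\perp$, we have $\mathcal A_\infty>0$ there.

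Let $\mathcal V$ be the manifold of matrices having all $z_a$ as simple eigenvalues. Each of them determines its frame $V$ smoothly, up to the phases of the columns. Also, $\varphi(V)$ is the squared distance from $S$ to the affine space of matrices $M'$ with $M'V=VT$ for some $T$. Modulo phases, our critical points are therefore the critical points of $\|S-M'\|^2$ on $\mathcal V$, with the same nullity.

By Sard's theorem these are nondegenerate for almost every $S$ [13, §6]. Their values are also distinct for almost every $S$. Indeed, along a local branch $M_*(S)$ the critical value has gradient $2(S-M_*)$, and different branches have different gradients.

For such $S$, continue (8) to $n=it$. Stationary phase gives, as $t\to\infty$,
$$(\partial_n^jF)(it)=t^{-\sigma}\Big(\sum_ca_c(-c)^je^{-itc}+o(1)\Big),\qquad a_c\ne0 .$$
The sum runs over the critical values, and $2\sigma$ is the dimension of the space of frames modulo phases.

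Suppose that (3) holds, and let $e=\max_j\deg c_j$. Let $\chi(w)$ be the coefficient of $n^e$ in $\sum_jc_j(n)(-w)^j$. Then $\sum_ca_c\chi(c)e^{-itc}\to0$, which forces $\chi(c)=0$ for every $c$. We conclude that
$$\operatorname{ord}F\ge\#\{\text{critical values of }\varphi\}\qquad\text{for almost every }S. \tag{16}$$

**Sources with many critical values.** Write $d=d_k$ and $x=(T,H)$. If $H_0$ has no zero entries, the orbit of $x_0=(Z,H_0)$ under diagonal unitary conjugation has dimension $k-1$. A transverse affine slice $\Sigma$ through $x_0$ then has dimension $d$. By invariance, critical points of $\mathcal L$ restricted to $x\in\Sigma$, near $x_0$, are critical points of $\mathcal L$. In App. C we construct the following building blocks.

**Lemma 4.** *There exist such an $x_0$ and matrices $S_1,\dots,S_d$ of size $2k$ with these properties. Zero is a simple eigenvalue of each $\mathcal H_{S_i}(x_0)$. If $\mu_i(x)$ denotes its continuation to $\Sigma$, then at $x_0$ the gradients $\nabla\mu_i$ form a basis, and*
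$$\nabla\operatorname{Tr}H+\sum_{i=1}^dw_i\nabla\mu_i=0\qquad\text{with all }w_i>0. \tag{17}$$
*The kernel vectors $V_i$ and the matrices $E_i=S_iV_i-V_iZ$ have rank $k$.*

Put $S_i(\tau_i)=S_i+\tau_iE_iV_i^\dagger$. First-order perturbation theory gives $\partial_{\tau_i}\mu_i>0$. For small $\tau\in\mathbb R^d$, the equations $\mu_i(x;\tau_i)=0$ have a unique solution $x(\tau)\in\Sigma$ near $x_0$, at which (17) still holds with positive weights. The analytic function $c(\tau)=\operatorname{Tr}H(\tau)$ satisfies
$$\partial_{\tau_i}c=w_i\,\partial_{\tau_i}\mu_i>0.$$

Let $m=\lfloor N/(2kd)\rfloor$. Choose small, distinct, generic numbers $\tau_{ij}$ for $i\le d$ and $j\le m$. Then the $m^d$ values $c(\tau_{1j_1},\dots,\tau_{dj_d})$ are distinct. Set
$$S=\bigoplus_{i,j}S_i(\tau_{ij})\oplus s_\infty\mathbf 1,$$
where the last block fills the remaining dimensions and $s_\infty$ is large.

Fix $(j_1,\dots,j_d)$. At the corresponding point $x(\tau)$, the kernel of $\mathcal H_S$ has one vector in each selected block. The other blocks are invertible, by monotonicity in $\tau_i$. In a suitable orthonormal basis depending smoothly on $x$,
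$$\mathcal L=\operatorname{Tr}H+\sum_i\mu_i(x)|u_i|^2+\langle V',\mathcal H'(x)V'\rangle,$$
with $u_i\in\mathbb C$ and $\mathcal H'$ invertible.

The torus $x=x(\tau)$, $|u_i|^2=w_i$, $V'=0$ is critical, with value $c(\tau)$. In the transverse variables $(|u_i|^2,x,V')$ its Hessian is
$$\begin{pmatrix}0&\mathcal J\\\mathcal J^{\mathsf T}&*\end{pmatrix}\oplus2\mathcal H',\qquad\mathcal J=(\partial\mu_i/\partial x_l),$$
which is nondegenerate.

After any sufficiently small change of $S$, a critical point remains near this torus. To find it, solve for the transverse variables by the implicit function theorem and maximize over the torus. Thus $\varphi$ has at least $m^d$ critical values for all $S$ in a nonempty open set.

By (16), $\operatorname{ord}F\ge m^d$ for some $S$. By Lemma 2, the sources of smaller order form a null set. This proves part (c).

### C. Number of integrations and absence of a kernel

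The order of a sum is at most the sum of the orders, and the order of a product is at most their product [14]. Together with (7) and the Theorem, this gives the following.

**Corollary.** *Let $L=R=1$, and fix $k$ and the $z_a$. In each statement, assume that the representation holds for infinitely many $N$, each time on a set of sources of positive measure. For normal sources the measure refers to the eigenvalues.*

1. *If $\rho_k$ is a sum of $N^{o(1)}$ integrals (2), each $d$-fold, of degree $O(N)$ and of rank $N^{o(1)}$, then $d\ge k^2+(k-1)^2$. For normal sources, $d\ge k^2$.*
2. *If $\rho_k$ is a $k\times k$ determinant or a $2k\times2k$ Pfaffian whose entries have order at most $N^b$, then $b\ge d_k/k$. For normal sources, $b\ge k$.*

For the second statement, note that the expansion has a bounded number of terms, each with $k$ factors.

A kernel given by a fixed number of integrations, with degree and rank polynomial in $N$, has order at most $N^b$ for a fixed $b$. The Hermitian kernel of [1] is of this kind. No such kernel can reproduce $\rho_k$ once $k>b$, even for normal sources.

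## IV. Conclusions

Among integrals (2) of degree $O(N)$ and bounded rank, the $k$-point function of $S+LXR$ with general structure matrices needs exactly $k^2+(k-1)^2$ integrations. The spectral density needs one, the pair correlation five, and the three-point function thirteen. Formula (6) attains these numbers.

For $L=R=1$, normality of the source lowers the typical order from $N^{k^2+(k-1)^2}$ to $N^{k^2}$. This is a quantitative form of the distinction raised in [3]. The two exponents agree at $k=1$, so this difference first appears in the correlations.

We have not shown that $k^2$ integrations suffice for normal sources. The lower bounds concern exact formulas for typical sources. They do not restrict special families such as sources of bounded rank, determinants whose size grows with $N$, or determinantal limits as $N\to\infty$.

## Appendix A: Derivation of Lemma 1

We combine the counting of [9] with Bernstein's device of a complex power [15] and Wegschaider's way of obtaining a nonzero equation [16].

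There are $(\nu+1+o(1))m^d/d!$ derivatives $\partial_n^j\partial_x^\beta$ with $j\le\nu$ and $|\beta|\le m-\nu$. For large $m$ we therefore have a nontrivial relation on $\Omega$,
$$\sum_{j\le\nu,\ \beta}c_{j\beta}(n,\lambda)\,\partial_n^j\partial_x^\beta(\omega^\lambda\Psi)=0,$$
with polynomial coefficients. Choose $\beta_0$ of least length among the multi-indices that occur.

Let $\psi\in C_c^\infty(I)$, and let $\eta$ be smooth, zero near $0$ and one on $[1,\infty)$. Test the relation against $\psi(n)x^{\beta_0}\eta(\omega/\varepsilon)$, which has compact support in $\Omega$, and integrate by parts. Terms in which a derivative falls on $\eta$ are supported on $\omega\le\varepsilon$. Since $|x|=O(\omega^{-1/2})$, they are $O(\varepsilon^{\lambda-3m/2})\|\Psi\|_{L^1}$. For $\lambda>2m$ they vanish as $\varepsilon\to0$.

Among the other terms only $\beta=\beta_0$ survives, so
$$\sum_j(-1)^j\int_\Omega\partial_n^j(c_{j\beta_0}\psi)\,\omega^\lambda\Psi\,dn\,dx=0 .$$
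The left side is holomorphic for $\operatorname{Re}\lambda>0$ and hence vanishes there. Divide by the largest power of $\lambda$ common to the $c_{j\beta_0}$, and let $\lambda\downarrow0$. Dominated convergence gives a nontrivial equation (3) in the sense of distributions. It holds classically away from the zeros of its leading coefficient.

For (7), take $\omega=q^2/(1+|x|^2)^{D+1}$ and $\tilde q=q\,(1+|x|^2)$. The vector $\omega^\lambda\Phi$ satisfies a system of the form (2), with $\tilde q$ in place of $q$ and degree at most $D+2$. By induction, every derivative of $\omega^\lambda\Phi_1$ up to order $m$ has the form
$$\tilde q^{-m}\omega^\lambda\sum_{i=1}^rP_i\Phi_i,\qquad\deg_xP_i\le m(D+2).$$
These expressions span at most $r\binom{m(D+2)+d}{d}$ dimensions, so we may take $\nu=r(D+2)^d$. ∎

## Appendix B: Details of the normal case

We prove Lemma 3. Eliminating $\bar\zeta$ from (11) by the equations of the circles gives
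$$f_{ab}=-\frac{\zeta+\delta}{2\delta(\zeta-\kappa)},\qquad\bar f_{ab}=\frac{\delta-\kappa}{2\delta(\zeta+\kappa)}\qquad\text{on circle }a,$$
$$f_{ab}=\frac{\zeta-\delta}{2\delta(\zeta-\kappa)},\qquad\bar f_{ab}=\frac{\delta+\kappa}{2\delta(\zeta+\kappa)}\qquad\text{on circle }b.$$
The two poles lie on the segment $[z_a,z_b]$, at distance $\delta-\kappa>0$ from its ends. This distance is strictly decreasing in $\delta$. For small $h$, all poles that occur on a given circle are thus distinct, and they differ from $z_1,\dots,z_k$.

Let $\mathbf 1_a$ be the indicator of circle $a$. It follows that the functions
$$\mathbf 1_a,\qquad f_{ab},\qquad\bar f_{ab},\qquad\mathbf 1_a/(z_b-s)$$
are linearly independent on the union of the circles. For large $N$ they remain so on a generic set of sources. In particular, no factor of $A$ vanishes identically on $\{y=0\}$, and so neither does $A$.

Let $\mathbf e(s)\in\mathbb R^{k^2}$ collect the values of $\mathbf 1_a$, $\operatorname{Re}f_{ab}$ and $\operatorname{Im}f_{ab}$. A set $J$ is regular exactly when the vectors $\mathbf e(s_j)$, $j\in J$, form a basis. Its vertex solves
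$$\sum_{j\in J}p_j\,\mathbf e(s_j)=(1,\dots,1,0,\dots,0). \tag{18}$$
By linear independence, some configuration of $k^2$ points gives a basis. Suppose that it has $k_a$ points on circle $a$. By analyticity, a generic configuration with the same numbers $k_a$ also gives a basis.

We claim that generically all $p_j$ in (18) are nonzero. Otherwise, the indices for which $p_j$ is not identically zero form a proper subset $J'\subset J$, which meets every circle. Differentiate (18) with respect to the angle of $s_j$, for $j\in J'$. This shows that $\mathbf e'(s_j)$ lies in the span of $\{\mathbf e(s_i):i\in J'\}$. The span is thus locally constant. It contains $\mathbf e(s)$ on an arc of each circle, hence on all of each circle. This is impossible, since its dimension is less than $k^2$.

So every $J$ with $|J\cap J_a|=k_a$ gives a vertex whose support is exactly $J$. The number of these sets is $\prod_a\binom{|J_a|}{k_a}\ge cN^{k^2}$. ∎

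## Appendix C: Details of the non-normal case

We prove Lemma 4.

**One block with a simple kernel.** Take a $k\times k$ matrix with eigenvalues $z_a$ and pairwise non-orthogonal eigenvectors. Add a small nonzero multiple of the identity, and call the result $S_0$. The least singular value $\sigma_a$ of $S_0-z_a$ is positive and simple. Its singular vectors are close to the original right and left eigenvectors. Hence the unit right singular vectors $u_a$ are independent and pairwise non-orthogonal, and the vectors $(S_0-z_a)u_a$ are independent.

At $H=\operatorname{diag}(\sigma_a^2)$, the kernel of $\mathcal H_{S_0}(Z,H)$ has the orthonormal basis $u_ae_a^{\mathsf T}$. Add $\varepsilon H_1$ to $H$, where $(H_1)_{ab}=1/(u_b^\dagger u_a)$. The compression of this perturbation to the kernel is $-\varepsilon$ times the all-ones matrix. There is thus a simple eigenvalue $\mu=-k\varepsilon+O(\varepsilon^2)$, whose eigenvector tends to a multiple of $(u_1,\dots,u_k)$.

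For small $\varepsilon>0$ put
$$H_0=\operatorname{diag}(\sigma_a^2)+\varepsilon H_1+\mu\mathbf 1,\qquad x_0=(Z,H_0).$$
Then $H_0$ is positive definite and has no zero entries. The kernel of $\mathcal H_{S_0}(x_0)$ is spanned by one matrix $V_0$, and both $V_0$ and $E_0=S_0V_0-V_0Z$ have rank $k$. We enlarge $S_0$ to size $2k$ by a large scalar block, which preserves these properties.

**A family of blocks.** Let $\mathcal E$ be the real vector space of Hermitian matrices
$$\Gamma=\begin{pmatrix}G&W\\W^\dagger&B\end{pmatrix}\qquad\text{with}\quad B+[Z^\dagger,W]=GH_0 .$$
Let $\mathcal E^+$ be the convex cone of its positive definite elements. It contains $\Gamma_*=\operatorname{diag}(1,H_0)$.

For $\Gamma\in\mathcal E^+$ write $\Gamma^{1/2}=(V,E)$, with two blocks of size $2k\times k$. We seek a matrix $S$ with
$$SV=U_1:=E+VZ,\qquad S^\dagger E=U_2:=VH_0+EZ^\dagger .$$
The compatibility condition $U_1^\dagger E=V^\dagger U_2$ is exactly the equation defining $\mathcal E$. With $V^+=(V^\dagger V)^{-1}V^\dagger$ and likewise $E^+$, the solutions are
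$$S(\Gamma,\Theta)=U_1V^++\big[(U_2E^+)^\dagger+(1-EE^+)\Theta\big](1-VV^+),$$
with $\Theta$ arbitrary. By (14), $V$ lies in the kernel of $\mathcal H_{S(\Gamma,\Theta)}(x_0)$.

This kernel is one-dimensional for some $(\Gamma,\Theta)$. To see this, let $\Gamma_0\in\mathcal E$ be the positive semidefinite Gram matrix of $(V_0,E_0)$. By polar decomposition, $S_0$ is unitarily similar to some $S(\Gamma_0,\Theta_0)$. The formula for $S$ is continuous there, because $V_0$ and $E_0$ have rank $k$. So we may take $\Gamma=\Gamma_0+\varepsilon'\Gamma_*$ with small $\varepsilon'>0$.

Simplicity of the kernel means that the linear coefficient of the characteristic polynomial is nonzero. This coefficient is real-analytic on the connected set $\mathcal E^+\times\mathbb C^{2k\times2k}$. Hence the kernel is one-dimensional on a dense subset.

**The gradients.** At $x_0$, the differential of $\langle V,\mathcal H(x)V\rangle$ with respect to $x$ is
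$$g(\Gamma)=-\operatorname{Tr}(G\,\delta H)-2\operatorname{Re}\operatorname{Tr}(W^\dagger\delta T),$$
which is linear in $\Gamma$.

The space $\mathcal E$ is defined by $2k^2$ real equations in $4k^2$ unknowns. One of them, the imaginary part of the trace, holds automatically. So $\dim\mathcal E\ge2k^2+1$.

If $g(\Gamma)=0$, then $G=0$ and $W$ is lower triangular. The matrix $B=-[Z^\dagger,W]$ is then Hermitian and strictly lower triangular, so $B=0$ and $W$ is diagonal. The kernel of $g$ thus has dimension $2k$, and
$$\operatorname{rank}g\ge2k^2-2k+1=d .$$

By invariance and $\mathcal HV=0$, the covector $g(\Gamma)$ annihilates the directions of the orbit of $x_0$. This holds on $\mathcal E^+$, hence on $\mathcal E$. Therefore $g$ maps $\mathcal E$ onto the cotangent space of $\Sigma$, and $g(\mathcal E^+)$ is an open neighbourhood of $g(\Gamma_*)=-\nabla\operatorname{Tr}H\ne0$.

Choose $\Gamma_1,\dots,\Gamma_d\in\mathcal E^+$ such that the $g(\Gamma_i)$ form a basis in which $g(\Gamma_*)$ has positive coordinates. This condition is open, so we may assume that the blocks $S_i=S(\Gamma_i,\Theta_i)$ have simple kernels. Finally $\nabla\mu_i=g(\Gamma_i)/\|V_i\|^2$, which gives (17). ∎
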